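# Weigh-and-Draw: Differentially private selection with many scores at square-root cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private selection of one of $n$ candidates when each candidate has $m$ quality scores of sensitivity $\Delta$, and the aim is to make the smallest *expected* score large. The case $m=1$ is ordinary private selection. Larger $m$ covers fair selection, linear constraints on the selection probabilities, and zero-sum games. For $\epsilon\le1$ we give an $\epsilon$-differentially private mechanism with error $O(\Delta\sqrt m\log(nm)/\epsilon)$, whatever the size of the dataset. This square root is achieved under pure privacy, where publishing a good distribution over the candidates can require error linear in $m$. For $\epsilon\le 1$ and $\delta\le\epsilon/10$, we show that the optimal worst-case error under $(\epsilon,\delta)$-privacy is $\frac{\Delta}{\epsilon}\sqrt{\min\{n,m,\epsilon/\delta\}}$, up to a factor $O(\log(nm))$. For $\delta\le\epsilon/(5n)$ we determine it up to constants in two regimes where $n$ and $m$ are polynomially separated.

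## 1 Introduction

Private selection with one score per candidate is well understood. The exponential mechanism [23] has expected error $O(\Delta\log n/\epsilon)$, and this order is optimal. McKenna and Sheldon [22] improved on it by treating the table of output probabilities as the object to be designed. Their permute-and-flip mechanism is never worse, and it can halve the error. They asked what optimal mechanisms look like on more general domains.

In many selection tasks, quality is a property of the output probabilities and cannot be assigned to single candidates. A randomized classifier should do well for each of $m$ groups. An award lottery should meet quotas. An election may have no candidate who beats all others, although some lottery always ties or beats each of them in expectation. Keeping only the worst score of each candidate does not solve these tasks. With two opposed groups, every candidate may have worst score zero, while a fair coin gives both groups an expected score proportional to the size of the dataset.

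The standard remedy is to compute a good lottery privately and then draw from it. Under pure privacy, we show that this can cost an error of order $m\log(n/m)$.

We propose the *weigh-and-draw mechanism*. It samples random weights for the scores, keeps them secret, and selects a candidate by its weighted score. Only the candidate is claimed to satisfy pure privacy, and we prove this by analyzing its probability mass function directly. Our results, for $\epsilon\le1$, are as follows.

- Weigh-and-draw is $\epsilon$-differentially private and has error $O(\Delta\sqrt m\log(nm)/\epsilon)$. The bound does not depend on the range of the scores. It holds for every concave, monotone, shift-equivariant function of the expected scores (Theorem 1).
- For the smallest expected score and $\delta\le\epsilon/10$, the optimal error is $\frac\Delta\epsilon\sqrt{\min\{n,m,\epsilon/\delta\}}$ up to one logarithmic factor. Weigh-and-draw is optimal up to constants when $m^{1+\Omega(1)}\le n\le m^{O(1)}$ and $\delta\le\epsilon/(5n)$ (Theorem 3).
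- With ranked ballots, an $\epsilon$-private rule can keep every alternative from beating the winner by more than $4\sqrt{n\log n}/\epsilon$ votes in expectation. For large $n$, no such rule can guarantee less than $\Omega(\sqrt n/\epsilon)$ for all electorate sizes (Theorem 4).

## 2 Preliminaries

### 2.1 Differential Privacy

There are $n\ge2$ candidates and $m\ge1$ scores. A dataset determines a matrix $Q\in\mathbb R^{n\times m}$, where $Q_{rs}$ is the $s$th score of candidate $r$. As in [22], a mechanism is a function of the scores. Two matrices are *neighbors* if each entry differs by at most $\Delta$.

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(Q)\in S]\le e^\epsilon\Pr[\mathcal M(Q')\in S]+\delta$$
for all neighbors $Q,Q'$ and all sets $S$. When $\delta=0$ we call it $\epsilon$-differentially private, or *pure*.

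### 2.2 Private Selection with Many Scores

A *lottery* is a point of the probability simplex $\mathcal P_n$. Under the lottery $p$, the vector of expected scores is $Q^\top p$.

**Definition 2 (Welfare).** A *welfare function* is a concave function $U:\mathbb R^m\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $U(x+c\vec1)=U(x)+c$ for all $c\in\mathbb R$.

The main example is $U(x)=\min_sx_s$. Another is the average of the lowest tenth of the scores. The error of a lottery is
$$\mathcal E(p,Q)=\max_{x\in\mathcal P_n}U(Q^\top x)-U(Q^\top p).$$
It is convex in $p$. A selection mechanism returns one candidate, and its error $\mathcal E(\mathcal M,Q)$ is the error of its output distribution. For $m=1$ this is the expected error studied in [22].

Every welfare function is 1-Lipschitz for the $\ell_\infty$ norm. By convex duality,
$$U(x)=\min_{y\in Y}\{\langle x,y\rangle+\varphi(y)\},\qquad \varphi(y)=\sup_x\{U(x)-\langle x,y\rangle\}.\tag{1}$$
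Here $Y=\{\varphi<\infty\}$ is a convex subset of $\mathcal P_m$, and $\varphi$ is convex, lower semicontinuous and bounded below. For $U=\min$ we have $Y=\mathcal P_m$ and $\varphi=0$ on $Y$.

We write $H$ for Shannon entropy and $\ell=\log(nm)$, with natural logarithms. Densities on a convex set are taken with respect to Lebesgue measure on its affine hull.

### 2.3 Exponential Mechanism

Given weights $y\in\mathcal P_m$ and a rate $\eta>0$, the exponential mechanism on the weighted scores $Qy$ has distribution $\sigma_Q(y)$, where
$$\sigma_Q(y)_r=\exp\big(\eta(Qy)_r-\eta S_Q(y)\big),\qquad S_Q(y)=\frac1\eta\log\sum_re^{\eta(Qy)_r}.$$
We use two standard facts:
$$S_Q(y)=\max_{x\in\mathcal P_n}\Big\{x^\top Qy+\frac{H(x)}\eta\Big\},\qquad \sigma_Q(y)^\top Qy\ge\max_r(Qy)_r-\frac{\log n}\eta.\tag{2}$$

## 3 Weigh-and-Draw Mechanism

The mechanism favors weights under which no candidate scores well. It measures this by the convex potential
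$$V_Q(y)=S_Q(y)+\varphi(y)-H(y)/\eta .$$

> **Algorithm 1: Weigh-and-Draw, $\mathcal M_{WD}(Q)$**
>
> 1. Set $\eta=\dfrac{\epsilon}{8\Delta\sqrt m}$ and $\beta=\dfrac{\epsilon\sqrt m}{8\Delta\ell}$.
> 2. *Fallback.* With probability $1/n$, sample $x\in\mathcal P_n$ with density proportional to $\exp\big(\frac{\epsilon}{4\Delta}U(Q^\top x)\big)$, and return $r\sim x$.
> 3. *Weigh.* Otherwise, sample $y\in Y$ with density $f_Q(y)\propto\exp(-\beta V_Q(y))$.
> 4. *Draw.* Return $r\sim\sigma_Q(y)$.

Both densities are log-concave. Only $r$ is released.

**Theorem 1.** *For every welfare function and every $0<\epsilon\le1$, the mechanism $\mathcal M_{WD}$ is $\epsilon$-differentially private. For all $Q$,*
$$\mathcal E(\mathcal M_{WD},Q)\le\frac\Delta\epsilon\big(16\sqrt m\log(nm)+4\big).$$

### 3.1 Derivation

In all lemmas and proofs we take $\Delta=1$. The general case follows on replacing $Q$ by $Q/\Delta$ and $U(x)$ by $U(\Delta x)/\Delta$. Proofs omitted from the main text are in the appendix.

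Let $p(Q)=\mathbb E_{y\sim f_Q}[\sigma_Q(y)]$ be the lottery produced by steps 3 and 4. Let $\pi(Q)$ be the lottery produced by the fallback. The output distribution is $(1-\frac1n)p(Q)+\frac1n\pi(Q)$.

For a single value of $y$, the lottery $\sigma_Q(y)$ may be very poor. Its average is always good.

**Lemma 1 (Accuracy).** *For all $\eta,\beta>0$, we have $\mathcal E(p(Q),Q)\le\ell/\eta+(m-1)/\beta$.*

The usual privacy analysis charges $2\beta$ for sampling $y$. That would force $\beta=O(\epsilon)$ and give a bound linear in $m$. We instead follow the line through two neighbors far beyond them, and control the curvature of the log-density along this line.

**Lemma 2 (Curvature).** *Let $Q_t=Q+tW$, where $|W_{rs}|\le1$. For all $\eta,\beta>0$ and $y\in Y$, the function $t\mapsto\log f_{Q_t}(y)+\beta\eta t^2$ is convex on $\mathbb R$.*

Only the product $\beta\eta$ appears. We can therefore raise $\beta$ by a factor $\sqrt m$ if we lower $\eta$ by the same factor.

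Lemma 2 says that a probability which rises quickly over one step must keep rising for many steps. Accuracy limits how far it can rise, because the fallback dominates every good lottery.

**Lemma 3 (Fallback).** *The fallback is $\epsilon/2$-differentially private, and $\mathcal E(\pi(Q),Q)\le4(n-1)/\epsilon$. Moreover, every lottery $x$ satisfies*
$$x_r\le e\Big(n+\frac\epsilon4\mathcal E(x,Q)\Big)\pi_r(Q)\qquad\text{for all }r.$$

*Proof of Theorem 1.* By Lemma 1, the error of $p(Q)$ is at most $\alpha=16\sqrt m\,\ell/\epsilon$ for every $Q$. The error bound follows from Lemma 3 and convexity.

For privacy, let $Q_0=Q$ and $Q_1=Q+W$ be neighbors, and put $T=16\ell/\epsilon\ge11/\epsilon$. Lemma 2, applied at the points $0,1,T$, gives
$$f_{Q_1}\le e^{\beta\eta(T-1)}\,f_{Q_0}^{1-1/T}f_{Q_T}^{1/T}.\tag{3}$$
The score $(Q_ty)_r$ is affine in $t$, and $S_{Q_t}(y)$ is 1-Lipschitz in $t$. Hence
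$$\sigma_{Q_1}(y)_r\le e^{2\eta}\,\sigma_{Q_0}(y)_r^{1-1/T}\sigma_{Q_T}(y)_r^{1/T}.$$
Multiply these inequalities, integrate over $y$, and apply Hölder's inequality. Since $2\eta\le\epsilon/4$ and $\beta\eta T=\epsilon/4$,
$$p_r(Q_1)\le e^{\epsilon/2}\,p_r(Q)^{1-1/T}p_r(Q_T)^{1/T}.\tag{4}$$

The lottery $p(Q_T)$ has error at most $\alpha$ on $Q_T$. Its error on $Q$ is therefore at most $\alpha+2T\le48\sqrt m\,\ell/\epsilon$. By Lemma 3,
$$p_r(Q_T)\le e(n+12\sqrt m\,\ell)\,\pi_r(Q)\le(nm)^8\,\frac{\pi_r(Q)}n .$$
The last step uses $\sqrt m\,\ell\le nm$ and $13e\le64\le(nm)^6$. Now $(nm)^{8/T}=e^{\epsilon/2}$, so (4) and the weighted AM–GM inequality give
$$p_r(Q_1)\le e^\epsilon\Big(p_r(Q)+\frac{\pi_r(Q)}{nT}\Big).$$
Finally, $\pi_r(Q_1)\le e^{\epsilon/2}\pi_r(Q)$. Thus
$$\Pr[\mathcal M_{WD}(Q_1)=r]\le e^\epsilon\Big[\Big(1-\frac1n\Big)p_r(Q)+\Big(\frac1T+e^{-\epsilon/2}\Big)\frac{\pi_r(Q)}n\Big].$$
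For $\epsilon\le1$ we have $1/T+e^{-\epsilon/2}\le\epsilon/11+1-\epsilon/3\le1$. The right side is therefore at most $e^\epsilon\Pr[\mathcal M_{WD}(Q)=r]$. ∎

### 3.2 Few Candidates or Large $\delta$

A second mechanism is better when $n$ or $\epsilon/\delta$ is small compared with $m$. Define the smoothed welfare
$$\tilde U(x)=\min_{y\in Y}\{\langle x,y\rangle+\varphi(y)-H(y)/\eta\}.$$
The *barrier mechanism*, with parameters $\eta>0$ and $\mu\ge0$, draws a candidate from the lottery that maximizes
$$\tilde U(Q^\top p)+\frac{H(p)}\eta+\mu\sum_r\log p_r .$$

**Theorem 2.** *For every welfare function and all $\epsilon,\delta>0$, the parameters of the barrier mechanism can be chosen to give either guarantee:*

1. *$\epsilon$-differential privacy, with error at most $\frac\Delta\epsilon\sqrt{2n\log(nm)}$;*
2. *$(\epsilon,\delta)$-differential privacy, with error at most $\frac\Delta\epsilon\sqrt{2\epsilon/\delta}\,\log(nm)$.*

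## 4 Comparison with Exponential Mechanism

The comparison is clearest for *constrained selection*. Here there is one private score vector $q\in\mathbb R^n$. The output distribution must lie in a public nonempty set $K\subseteq\mathcal P_n$, cut out by $h$ linear inequalities. The error of $p\in K$ is $\max_{x\in K}q^\top x-q^\top p$.

**Proposition 1.** *Suppose an $(\epsilon,\delta)$-differentially private mechanism has error at most $\alpha$ on all $n\times(h+1)$ matrices, with $U=\min$. Then for every such $K$ there is an $(\epsilon,\delta)$-differentially private mechanism for constrained selection with error at most $\alpha$.*

**Corollary 1.** *For $\epsilon\le1$, there is an $\epsilon$-differentially private mechanism that meets any $h\ge1$ feasible public linear constraints exactly and has error $O(\Delta\sqrt h\log(nh)/\epsilon)$.*

The usual approach to this problem treats feasible lotteries, such as the vertices of $K$, as the candidates. It picks one by the exponential mechanism or permute-and-flip, and then draws from it. The next result applies to any method whose choice of feasible lottery is itself private.

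**Proposition 2.** *Let $\epsilon\le1$ and $n=hb$, with integers $h\ge2$ and $b\ge64$. There is a set $K$ given by $h$ inequalities for which every $\epsilon$-differentially private algorithm that outputs a point of $K$ has worst-case expected error at least $\Delta h\log b/(64\epsilon)$.*

For $n=h^2$, Corollary 1 thus improves on the worst-case guarantee of every such method by a factor of order $\sqrt h$. Keeping the lottery secret is essential to this gain.

## 5 Optimality of Weigh-and-Draw

Let $U=\min$. Let $\mathcal E^*$ be the infimum of $\sup_Q\mathcal E(\mathcal M,Q)$ over all $(\epsilon,\delta)$-differentially private mechanisms. We impose no symmetry or monotonicity on these mechanisms.

**Theorem 3 (Optimality).** *Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/10$. Put $k=\min\{n,m,\epsilon/\delta\}$, with $\epsilon/0=\infty$.*

*(a) There are universal constants $c,C>0$ such that*
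$$c\,\frac\Delta\epsilon\sqrt k\ \le\ \mathcal E^*\ \le\ C\,\frac\Delta\epsilon\sqrt k\,\log(nm).$$

*Suppose also that $\delta\le\epsilon/(5n)$, and fix $a>0$ and $A>1$. The following hold with constants depending only on $a$ and $A$.*

*(b) If $m^{1+a}\le n\le m^A$, then $\mathcal E^*=\Theta\big(\frac\Delta\epsilon\sqrt m\log n\big)$, and $\mathcal M_{WD}$ attains this order.*

*(c) If $m\ge n^{1+a}$, then $\mathcal E^*=\Theta\big(\frac\Delta\epsilon\min\{n,\sqrt{n\log m}\}\big)$.*

The lower bounds in (a) and (b) develop an observation of [22]. Adding a constant to all scores does not change the selection problem. One individual can therefore, in effect, move a single score by $2\Delta$ and leave the others fixed.

Under $d$ equality constraints, there is a further $d$-dimensional space of shifts that do not change the problem. We choose the constraints from a family of nearly orthogonal vectors. Modulo these shifts, one individual can then move a single pair of scores by $\Delta\sqrt{d/2}$ and leave the others fixed. So the factor 2 of ordinary selection becomes a square root. Part (c) uses a reconstruction argument instead.

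## 6 Applications

**Voting.** Each voter ranks $n$ alternatives, and neighboring profiles differ in one ballot. Let $M(r,s)$ be the number of voters who prefer $r$ to $s$, minus the number who prefer $s$ to $r$. A randomized rule has *deficit* at most $\alpha$ if its winner $r$ satisfies $\mathbb E[M(r,s)]\ge-\alpha$ for every alternative $s$ and every profile, of any size. Without privacy, maximal lotteries have deficit zero [9].

**Theorem 4.** *Let $\epsilon\le1$. Some $\epsilon$-differentially private voting rule has deficit at most $4\sqrt{n\log n}/\epsilon$. There are universal constants $c,n_0>0$ such that, for $n\ge n_0$, every $\epsilon$-differentially private rule has deficit at least $c\sqrt n/\epsilon$. This includes rules that inspect the individual ballots.*

By contrast, rules based on one score of unit sensitivity, such as plurality, lose only $O(\log n/\epsilon)$ votes to privacy.

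**Zero-sum games.** Under a weaker privacy notion, the weights can be published. A mechanism is $\rho$-zCDP if the Rényi divergence of every order $T>1$ between its outputs on neighbors is at most $\rho T$ [5].

**Proposition 3.** *Let $U=\min$ and $\rho>0$. With suitable $\eta$ and $\beta$, releasing $y\sim f_Q$ is $\rho$-zCDP, and*
$$\mathbb E\max_r(Qy)_r\le\min_{y'\in\mathcal P_m}\max_r(Qy')_r+2\Delta\sqrt{m\log(nm)/\rho}.$$

So a player can publish a whole mixed strategy with error that does not depend on the size of the payoffs. The error depends only logarithmically on the number of the opponent's actions.

## 7 Related Work

Permute-and-flip [22] was later identified with report-noisy-max under exponential noise [7]. Steinke and Ullman [29] proved lower bounds for selection under approximate privacy. In these works every candidate has one score. Raskhodnikova et al. [28] compared privately drawing one sample with privately learning a distribution, in a statistical setting.

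Private games and linear programs have mostly been solved by iterative methods that publish a solution [15, 16], including in fair classification [17]. For Euclidean saddle-point problems, the rates of Bassily, Guzmán and Menart [2] depend on the total dimension. González, Guzmán and Paquette [12] obtain nearly dimension-free rates over simplices. In units of $\Delta$, their error bounds grow as a power of the dataset size, so they complement ours. We know of no earlier bound that is sublinear in $m$, logarithmic in $n$, and independent of the dataset size. Li et al. [20] study the axiomatic properties of private Condorcet rules.

The weigh step is a regularized exponential mechanism, as studied in [13, 14, 25]. Those analyses use a Lipschitz bound on the difference of neighboring potentials. The Lipschitz constant of $V_Q-V_{Q'}$ can grow with the entries of $Q$, and Lemma 2 avoids it.

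Obtaining pure privacy by mixing with a fixed distribution is a known device; see, for example, [1]. Here it would make the error depend on the range of the scores, which is why our fallback depends on the data. The contraction argument of Appendix A is standard for log-concave distributions; see [3, 18] for related uses. The barrier mechanism combines quantal response equilibrium [24] with a mixture of entropy and log-barrier used in bandit algorithms [4].

Proposition 2 is a packing argument in the style of Hardt and Talwar [31]. Theorem 3(c) adapts reconstruction and discrepancy arguments [8, 26] to the distribution of a single draw.

## 8 Conclusions and Open Questions

In private selection, the cost of balancing $m$ expected scores grows as $\sqrt m$, up to a logarithmic factor, until $m$ reaches $n$ or $\epsilon/\delta$. This holds even under pure privacy. The guarantees concern expected scores, and the particular candidate drawn need not be good for every score. Several questions remain.

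1. For $n=m$ and pure privacy, our bounds are $\sqrt n$ and $\sqrt{n\log n}$. Which is correct? The same gap appears in Theorem 4.
2. What is the exact dependence on $n$ when $n$ is superpolynomial in $m$?
3. We assume exact sampling from log-concave densities, and Proposition 1 takes a limit. Is there a mechanism with the same guarantee that is as simple to implement as permute-and-flip?

## A Proofs for Section 3: Weigh-and-Draw Mechanism

We begin with a contraction lemma, which is used in Lemmas 1 and 3.

**Lemma 4.** *Let $C$ be a bounded convex set of dimension $d$, and let $F:C\to\mathbb R$ be convex and bounded below. Let $y$ have density proportional to $e^{-\beta F}$ on $C$. Fix $y^*\in C$ and $\theta\in(0,1)$, and put $y_\theta=(1-\theta)y+\theta y^*$ and $C_\theta=(1-\theta)C+\theta y^*$. Then:*

1. $\mathbb E[F(y)-F(y_\theta)]\le-\frac d\beta\log(1-\theta)$.
2. $\mathbb E F(y)\le F(y^*)+d/\beta$.
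3. $\Pr[y\in C_\theta]\ge(1-\theta)^d\exp\big(-\beta\theta(F(y^*)-\inf F)\big)$.

*Proof.* The expectations are finite because $Fe^{-\beta F}$ is bounded. A change of variables gives
$$\mathbb E\exp\big(\beta(F(y)-F(y_\theta))\big)=(1-\theta)^{-d}\Pr[y\in C_\theta].$$
Part 1 follows by Jensen's inequality. Convexity gives $F(y)-F(y_\theta)\ge\theta(F(y)-F(y^*))$. Substituting this in part 1 and letting $\theta\to0$ proves part 2. Substituting it in the identity proves part 3. ∎

*Proof of Lemma 1.* Write $p=p(Q)$, and let $u_*$ be the optimal welfare. By (1), choose $y^*\in Y$ with $U(Q^\top p)=p^\top Qy^*+\varphi(y^*)$. Since $\varphi$ and $-H$ are convex and $0\le H\le\log m$,
$$V_Q(y)-V_Q(y_\theta)\ge S_Q(y)-S_Q(y_\theta)+\theta\Big(\varphi(y)-\varphi(y^*)-\frac{\log m}\eta\Big).$$
Apply Lemma 4(1), divide by $\theta$, and let $\theta\to0$. The function $S_Q$ is smooth with bounded gradient $Q^\top\sigma_Q(y)$, so
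$$\mathbb E\big[\sigma_Q(y)^\top Qy+\varphi(y)\big]-U(Q^\top p)\le\frac{\log m}\eta+\frac{m-1}\beta .$$
By (1), $u_*\le\max_r(Qy)_r+\varphi(y)$ for every $y\in Y$. By (2), the expectation above is therefore at least $u_*-(\log n)/\eta$. ∎

*Proof of Lemma 2.* Let $Z_t=\int_Ye^{-\beta V_{Q_t}}$. We show that both brackets are convex in the decomposition
$$\log f_{Q_t}(y)+\beta\eta t^2=\Big[-\beta V_{Q_t}(y)+\frac{\beta\eta t^2}2\Big]+\Big[-\log Z_t+\frac{\beta\eta t^2}2\Big].$$

The derivative $\partial_t^2V_{Q_t}(y)$ equals $\eta$ times the variance of $(Wy)_r$ under $r\sim\sigma_{Q_t}(y)$. This is at most $\eta$, so the first bracket is convex.

For the second bracket, (2) gives
$$V_{Q_t}(y)+\frac{\eta t^2}2=\max_{x\in\mathcal P_n}\Big\{x^\top Qy+\frac{H(x)}\eta+\varphi(y)+G_x(t,y)\Big\},$$
where
$$G_x(t,y)=t\,x^\top Wy-\frac{H(y)}\eta+\frac{\eta t^2}2 .$$
When all $y_s>0$, the second derivative of $G_x$ in the direction $(a,z)$ is
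$$2a\,x^\top Wz+\frac1\eta\sum_s\frac{z_s^2}{y_s}+\eta a^2\ \ge\ -2|a|\|z\|_1+\frac{\|z\|_1^2}\eta+\eta a^2\ \ge\ 0 .$$
The first inequality uses Cauchy–Schwarz and $\sum_sy_s=1$. By continuity, $G_x$ is convex on $\mathbb R\times\mathcal P_m$. A maximum of convex functions is convex, so $V_{Q_t}(y)+\eta t^2/2$ is jointly convex on $\mathbb R\times Y$.

Prékopa's theorem [27] states that integrating out some variables of a log-concave function leaves a log-concave function. Hence $Z_te^{-\beta\eta t^2/2}$ is log-concave in $t$, and the second bracket is convex. ∎

*Proof of Lemma 3.* The score $U(Q^\top x)$ has sensitivity 1. The fallback is therefore a post-processing of an $\epsilon/2$-private exponential mechanism.

Apply Lemma 4 on $\mathcal P_n$ with $F=\mathcal E(\cdot,Q)$ and rate $\epsilon/4$. Part 2 and convexity give the error bound. For the last claim, take $y^*=x$, $a=\frac\epsilon4\mathcal E(x,Q)$ and $\theta=1/(n+a)$. Every point of $C_\theta$ has $r$th coordinate at least $\theta x_r$. By part 3,
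$$\pi_r(Q)\ge\theta x_r(1-\theta)^{n-1}e^{-a\theta}\ge\theta x_r(1-\theta)^{n+a-1}\ge\theta x_r/e .\qquad∎$$

*Proof of Theorem 2.* Negative entropy is 1-strongly convex for $\|\cdot\|_1$. So the minimizer $y(x)$ in the definition of $\tilde U(x)$ is unique, it equals $\nabla\tilde U(x)$, and
$$\langle x-x',y(x)-y(x')\rangle\le-\|y(x)-y(x')\|_1^2/\eta.\tag{5}$$
Also, $\tilde U$ is concave and $U-(\log m)/\eta\le\tilde U\le U$.

The entropy term makes the maximizing lottery $p$ unique and strictly positive. With $y=y(Q^\top p)$, its optimality condition is that
$$(Qy)_r-\frac{\log p_r}\eta+\frac\mu{p_r}\quad\text{does not depend on }r.\tag{6}$$

**Error.** For any lottery $x$, concavity and (6) give
$$\tilde U(Q^\top x)-\tilde U(Q^\top p)\le(x-p)^\top Qy=\sum_r(x_r-p_r)\Big(\frac{\log p_r}\eta-\frac\mu{p_r}\Big)\le\frac{\log n}\eta+\mu n .$$
Thus the error is at most $\ell/\eta+\mu n$.

**Privacy.** Let $p',y'$ correspond to a neighbor $Q'=Q+W$. Put $\lambda_r=\log(p_r/p_r')$ and $J=\sum_r(p_r-p'_r)\lambda_r$. Pinsker's inequality gives $\|p-p'\|_1\le\sqrt J$. Subtract the two copies of (6) and take the inner product with $p-p'$:
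$$\begin{aligned}
\frac J\eta+\mu\sum_r\frac{(p_r-p_r')^2}{p_rp_r'}&=(p-p')^\top(Qy-Q'y')\\
&=\langle Q^\top p-Q'^\top p',\,y-y'\rangle+p'^\top W(y-y')-(p-p')^\top Wy'\\
&\le-\frac{\|y-y'\|_1^2}\eta+\|y-y'\|_1+\sqrt J\ \le\ \frac\eta4+\sqrt J .
\end{aligned}$$
The first inequality uses (5). Now $(p_r-p'_r)^2/(p_rp'_r)=4\sinh^2(\lambda_r/2)\ge\lambda_r^2$. It follows that $\mu\lambda_r^2\le\eta/2$ for every $r$, and that $J\le2\eta^2$.

For part 1, take $\eta=\epsilon\sqrt{2\ell/n}$ and $\mu=\eta/(2\epsilon^2)$. Then $|\lambda_r|\le\epsilon$, and the error is at most $\sqrt{2n\ell}/\epsilon$.

For part 2, take $\mu=0$ and $\eta=\sqrt{\epsilon\delta/2}$. The error is at most $\ell/\eta$. Every term of $J$ is nonnegative, so
$$\sum_r(p_r-e^\epsilon p_r')_+\le\sum_{r:\lambda_r>\epsilon}(p_r-p_r')\le J/\epsilon\le\delta .\qquad∎$$

## B Proofs for Section 4: Comparison with Exponential Mechanism

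*Proof of Proposition 1.* Since lotteries sum to one, we can write $K=\{p\in\mathcal P_n:B_s^\top p\ge0,\ s=1,\dots,h\}$. For $P>0$, let $Q^P(q)$ be the matrix with columns
$$q,\quad q+PB_1,\quad\dots,\quad q+PB_h .$$
Neighboring vectors give neighboring matrices. The optimal welfare of $Q^P(q)$ is at least $v=\max_{x\in K}q^\top x$. So the output distribution $p^P(q)$ of the given mechanism satisfies
$$q^\top p^P(q)\ge v-\alpha,\qquad B_s^\top p^P(q)\ge\frac{v-\alpha-\max_rq_r}P .$$
The set of maps from $\mathbb R^n$ to $\mathcal P_n$ is compact under pointwise convergence. Take a cluster point of $p^P$ as $P\to\infty$. Its values lie in $K$. Accuracy and privacy are closed conditions, so it satisfies both. ∎

*Proof of Proposition 2.* Divide the candidates into $h$ blocks of size $b$. Require each block to have probability at least $1/h$, and hence exactly $1/h$. Mark one uniformly random candidate in each block, independently. Give the marked candidates the score $g=\lfloor h\log b/(8\epsilon)\rfloor\ge1$, and give the others zero. The optimum is $g$.

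Fix $x\in K$. Then $h\cdot x(\text{marked})$ is a sum of independent $[0,1]$-valued variables with total mean $h/b$. By the Chernoff bound,
$$\Pr[x(\text{marked})\ge1/2]\le(2e/b)^{h/2}\le b^{-h/4}.$$
The same bound holds for the algorithm's output on the zero vector, since this output is independent of the marks. Each marked score vector is $g$ neighbor steps from zero. So on the true scores the event has probability at most $e^{g\epsilon}b^{-h/4}\le b^{-h/8}\le1/2$. The expected error is therefore at least $g/4\ge h\log b/(64\epsilon)$. ∎

## C Proofs for Section 5: Optimality of Weigh-and-Draw

The value $\mathcal E^*$ is nondecreasing in $m$, since a column can be repeated. It is nondecreasing in $n$, since a row can be repeated and the two outputs merged. We also use group privacy. If two inputs differ entrywise by at most an integer $g$, their output distributions satisfy
$$p_r\le e^{g\epsilon}(p_r'+\delta/\epsilon).\tag{7}$$

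For $n=2$ and $m=1$, we may assume that candidate 2 has probability at least $1/2$ on the scores $(0,0)$. Take $g=\lfloor1/\epsilon\rfloor$. On the scores $(g,0)$, its probability is at least $\frac1{2e}-\frac1{10}\ge\frac1{12}$ by (7). Hence, throughout Theorem 3,
$$\mathcal E^*\ge1/(24\epsilon).\tag{8}$$

### C.1 Many Candidates

Let $d$ be an odd power of two, and let $256d\le N\le d^2$. Consider the $d^2$ sign vectors
$$\big((-1)^{\mathrm{Tr}(ux+vx^3)}\big)_{x\in\mathbb F_d},\qquad u,v\in\mathbb F_d .$$
By Gold's theorem [11], any two with different indices have inner product $0$ or $\pm\sqrt{2d}$. Let $b_1,\dots,b_N$ be $N$ of them.

The candidates are the $2N$ pairs $(i,\tau)$ with $i\le N$ and $\tau=\pm1$. Call a lottery *balanced* if $\sum_{i,\tau}p_{i,\tau}\,\tau b_i=0$. This condition consists of $2d$ linear inequalities.

Define vectors $v^{(j)}\in\{0,\pm1\}^{2N}$ by
$$v^{(j)}_{i,\tau}=-\frac{\tau\langle b_i,b_j\rangle}{\sqrt{2d}}\quad(i\ne j),\qquad v^{(j)}_{j,\tau}=0 .$$
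For $X\in\{0,\pm1\}^N$, let $q(X)=\sum_jX_jv^{(j)}$. Equivalently,
$$q(X)_{i,\tau}=\frac{\tau}{\sqrt{2d}}\Big(dX_i-\Big\langle b_i,\sum_jX_jb_j\Big\rangle\Big).$$
The second term averages to zero under any balanced lottery $p$. For such $p$,
$$q(X)^\top p=\sqrt{d/2}\,\sum_{i,\tau}p_{i,\tau}\,\tau X_i.\tag{9}$$

**Lemma 5.** *Let $p(X)$ be a balanced lottery for each $X$. Suppose that*
$$p_r(X)\le\frac N{64d}\Big(p_r(X')+\frac1N\Big)$$
*for all $r$, whenever $X'$ is obtained from $X$ by setting one coordinate to zero. Then for some $X$, the error of $p(X)$ among balanced lotteries, under the scores $q(X)$, is at least $\sqrt d/12$.*

*Proof.* Put $\gamma=4d/N$. Let the $X_j$ be independent, equal to each of $\pm1$ with probability $\gamma/2$ and zero otherwise.

**The optimum.** By Chebyshev's inequality, $X$ has at least $2d$ nonzero coordinates with probability at least $1/2$. Condition on such a support, and keep $2d$ of its indices. Their signs are independent and uniform.

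If zero is outside the convex hull of these vectors $X_jb_j$, then some $w$ satisfies $X_j\langle b_j,w\rangle>0$ for all of them. By Schläfli's bound [6], $2d$ hyperplanes through the origin divide $\mathbb R^d$ into at most
$$2\sum_{i<d}\binom{2d-1}i=2^{2d-1}$$
regions. So zero lies in the convex hull for at least half of the sign patterns. In that case a balanced lottery is supported on the candidates $(j,X_j)$, and it has score $\sqrt{d/2}$ by (9).

The uniform lottery is always balanced and has score zero. Hence the expected optimum is at least $\frac14\sqrt{d/2}$.

**The given lotteries.** By (9), their expected score is at most $\sqrt{d/2}$ times
$$\begin{aligned}
\sum_{j,\tau}\frac\gamma2\,\mathbb E[p_{j,\tau}(X)\mid X_j=\tau]&\le\frac1{32}\sum_{j,\tau}\Big(\mathbb E[p_{j,\tau}(X)\mid X_j=0]+\frac1N\Big)\\
&\le\frac1{32}\Big(\frac1{1-\gamma}+2\Big)\le\frac18 .
\end{aligned}$$
The expected error is therefore at least $\frac18\sqrt{d/2}\ge\sqrt d/12$. ∎

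**Lemma 6.** *With $d$ and $N$ as above, suppose $n\ge2N$, $m\ge2d+1$, $\epsilon\le1$ and $\delta\le\epsilon/N$. Then*
$$\mathcal E^*\ge\frac{\sqrt d\,\log(N/d)}{96\epsilon}.$$

*Proof.* By Proposition 1, a mechanism with error $\alpha$ yields one with error $\alpha$ for selection among balanced lotteries. Run the latter on $g\,q(X)$, where
$$g=\Big\lfloor\frac1\epsilon\log\frac N{64d}\Big\rfloor\ge\frac{\log(N/d)}{8\epsilon}.$$
Setting one coordinate of $X$ to zero changes each score by at most $g$. So (7) gives the hypothesis of Lemma 5, and $\alpha\ge g\sqrt d/12$. ∎

### C.2 Many Scores

**Lemma 7.** *Let $d,t\ge1$ be integers. Suppose $n\ge2dt$, $m\ge36d\,2^t$, $\epsilon\le1$ and $\delta\le\epsilon/(10dt)$. Then $\mathcal E^*\ge t\sqrt d/(36\epsilon)$.*

*Proof.* We first recall a standard embedding. There are $w_1,\dots,w_{36d}\in\{\pm1\}^d$ such that
$$\frac1{36d}\sum_i|\langle w_i,u\rangle|\ge\frac{\|u\|_2}3\qquad\text{for all }u\in\mathbb R^d .$$
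To see this, choose them independently and uniformly. For each unit vector $u$, the left side has mean at least $1/\sqrt2$ by Khintchine's inequality [30]. By symmetrization and contraction [19], the largest shortfall from this mean over unit vectors has expectation at most
$$2\,\mathbb E\Big\|\frac1{36d}\sum_iw_i\Big\|_2\le\frac13 .$$
Since $1/\sqrt2-1/3>1/3$, a suitable choice exists.

Put $N=dt$, and divide $\mathbb R^N$ into $t$ blocks of length $d$. Let $\mathcal B$ be the list of all vectors $(\pm w_i,\dots,\pm w_i)$, with a separate sign for each block. It has $36d\,2^t$ entries. If $u$ has blocks $u^1,\dots,u^t$, then
$$\max_{b\in\mathcal B}\langle b,u\rangle=\max_i\sum_{j=1}^t|\langle w_i,u^j\rangle|\ge\frac13\sum_{j=1}^t\|u^j\|_2\ge\frac{\|u\|_1}{3\sqrt d}.\tag{10}$$

The candidates are the pairs $(j,\tau)$ with $j\le N$ and $\tau=\pm1$. Let $g=\lfloor1/\epsilon\rfloor$. For a uniformly random $z\in\{\pm1\}^N$, set
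$$Q_{(j,\tau),b}=\frac g2\big(N\tau b_j-\langle b,z\rangle\big),\qquad b\in\mathcal B .$$
Given a lottery $p$, write $x_j=p_{j,1}-p_{j,-1}$. Its welfare is $-\frac g2\max_b\langle b,z-Nx\rangle$. The optimum is zero, attained at $x=z/N$.

Let $\omega$ be the overall probability that the mechanism returns a pair with $\tau\ne z_j$. Flipping $z_j$ changes each entry of $Q$ by $g$. Summing (7) over the candidates gives
$$1-\omega\le e(\omega+N\delta/\epsilon)\le e(\omega+1/10).$$
Hence $\omega\ge1/6$, and
$$\mathbb E\|z-Nx\|_1\ge\mathbb E\langle z,z-Nx\rangle=2N\omega\ge N/3 .$$
By (10), the expected error is at least $gN/(18\sqrt d)\ge t\sqrt d/(36\epsilon)$. ∎

### C.3 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. For the term $n$ in (c), use the fallback alone and Lemma 3. It remains to prove the lower bounds.

**(a)** If $k<2^{18}$, use (8). Otherwise, let $d$ be the largest odd power of two with $512d\le k$. Then $d\ge512$ and $d>k/2048$. Apply Lemma 6 with $N=256d$.

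**(b)** If $m$ is below a constant depending on $a$, then $n\le m^A$ is bounded and (8) suffices. Otherwise, let $d$ be the largest odd power of two with $2d+1\le m$, and put $N=\min\{\lfloor n/2\rfloor,d^2\}$. Then $d\ge m/10$ and
$$N/d\ge m^{\min\{a,1\}}/10\ge256 .$$
Lemma 6 gives $\Omega(\sqrt m\log m/\epsilon)$, and $\log m\ge(\log n)/A$.

**(c)** If $m<36n$, then $n^a<36$ and (8) suffices. Otherwise, put
$$t=\min\Big\{\lfloor n/2\rfloor,\ \Big\lfloor\log_2\frac m{18n}\Big\rfloor\Big\},\qquad d=\Big\lfloor\frac n{2t}\Big\rfloor\ge\frac n{4t}.$$
Lemma 7 gives $\mathcal E^*\ge\sqrt{nt}/(72\epsilon)$. Since $m/n\ge m^{a/(1+a)}$, we have $t=\Omega(\min\{n,\log m\})$. ∎

## D Proofs for Section 6: Applications

*Proof of Theorem 4.* The margin matrix is skew-symmetric, so its optimal welfare for $U=\min$ is zero. Its entries have sensitivity 2. Theorem 2(1) with $m=n$ gives the upper bound.

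For the lower bound, we embed the instance of Appendix C.1 in an election. We use the symmetrization of Gale, Kuhn and Tucker [10] and the ballots of McGarvey [21]. Let $d$ be the largest odd power of two with $2^{14}d\le n$. For large $n$ we have $d\ge2^{13}$. Put $N=2^{12}d$ and $g=\lfloor1/\epsilon\rfloor$.

**The margins.** Divide the alternatives into the set $I$ of $2N$ candidates $(j,\tau)$, one alternative $o$, and a remaining set $J$. Note that $|J|\ge2d+1$. For an even integer $P$, let $Q=Q^P(2g\,q(X))$ be the matrix from the proof of Proposition 1 for balanced lotteries. Repeat its first column until the columns are indexed by $J$. For an even integer $L$, prescribe
$$M(r,s)=Q_{rs}+L,\qquad M(s,o)=L,\qquad M(o,r)=L\qquad(r\in I,\ s\in J).$$
Margins within $I$ and within $J$ are zero.

**The ballots.** Let $F$ and $G$ be disjoint sets of alternatives, possibly empty, and let $R$ be the rest. Take one ballot with block order $F,G,R$. Take a second with block order $R,F,G$ and with the order inside each block reversed. Together they add 2 to the margin of each member of $F$ over each member of $G$, and they cancel on all other pairs.

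Four ballots can therefore add $2X_jv^{(j)}_r$ to $M(r,s)$ for all $r\in I$ and $s\in J$. Use $g$ such groups for each $j$. The remaining parts of the margins are even and do not depend on $X$, so a fixed set of further ballots supplies them. Setting $X_j$ to zero changes at most $4g$ ballots. It thus changes each output probability by a factor of at most $e^4\le64=N/(64d)$.

**The reduction.** Suppose a rule has deficit at most $\alpha$. Write its lottery on $(I,J,o)$ as $(x,y,\zeta)$. Its expected margins against $s\in J$, against $r\in I$, and against $o$ give
$$\begin{aligned}
(Q^\top x)_s+L(\|x\|_1-\zeta)&\ge-\alpha,\\
-(Qy)_r+L(\zeta-\|y\|_1)&\ge-\alpha,\\
L(\|y\|_1-\|x\|_1)&\ge-\alpha .
\end{aligned}$$
Adding them gives $\min_s(Q^\top x)_s\ge\max_r(Qy)_r-3\alpha$.

Let $L\to\infty$ along a subsequence on which the lotteries converge for each of the finitely many $X$. Dividing the three inequalities by $L$ shows that $\|x\|_1=\|y\|_1=\zeta=1/3$ in the limit. The optimal welfare of $Q$ is at most $\max_r(3Qy)_r$. So $3x$ is a lottery with error at most $9\alpha$ on $Q$.

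Now let $P\to\infty$ as in the proof of Proposition 1. We obtain balanced lotteries with error at most $9\alpha$ under the scores $2g\,q(X)$. Both limits preserve the ratio bound $e^4$, so Lemma 5 applies. It gives $9\alpha\ge2g\sqrt d/12$. Hence $\alpha\ge\sqrt d/(108\epsilon)$, and $d>n/2^{16}$. ∎

*Proof of Proposition 3.* Take $\eta=\sqrt{\rho\ell/m}$ and $\beta=\sqrt{\rho m/\ell}$, so that $\beta\eta=\rho$. By Lemma 2, inequality (3) holds for every $T>1$. Rearranging it gives
$$f_{Q_1}^Tf_{Q_0}^{1-T}\le e^{\rho T(T-1)}f_{Q_T}.$$
Integrating shows that the Rényi divergence of order $T$ is at most $\rho T$.

For accuracy, note that
$$\max_r(Qy)_r-\frac{\log m}\eta\le V_Q(y)\le\max_r(Qy)_r+\frac{\log n}\eta .$$
By Lemma 4(2), the expected excess is at most $\ell/\eta+m/\beta=2\sqrt{m\ell/\rho}$. ∎
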